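# The Price of Anchoring: Minimum Width of Batch-Normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without its learned shift, batch normalization (BN) places the hyperplane of every neuron through the mean of the data. We ask how wide such a network must be to remain a universal approximator. For $L^p$ approximation of maps from $\mathbb R^d$ to $\mathbb R^m$, $d\ge2$, we find the exact answer. The minimum width is $\max(d,m)$ for leaky ReLU and $\max(2d,m)$ for ReLU, and no width suffices for the absolute value. With free offsets, ReLU and leaky ReLU both need only $\max(d,m)$. For uniform approximation with $m<d$, the minimum ReLU width is again exactly $2d$, for every batch that affinely spans the input space. The constructions turn a small part of the data into a counterweight that moves the mean, and with it the hyperplanes.

**Keywords:** Batch normalization, universal approximation, minimum width, centered hyperplane arrangements

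## 1. Introduction

Batch normalization (BN) standardizes each pre-activation of a deep network with statistics of the data (Ioffe and Szegedy, 2015). Balestriero and Baraniuk (2022) and Riedi, Balestriero and Baraniuk (n.d.) interpret this geometrically: all hyperplanes of a layer are anchored at the mean of its inputs. They show that anchoring draws the linear regions to the data and helps random neurons separate clusters; see also Qi et al. (2026). Both works omit BN's learned scale and shift. The scale is provably redundant, while their evidence for dropping the shift is numerical.

In this paper we ask what anchoring costs. Riedi et al. distinguish *condensing* layers, which have no more neurons than inputs, from *expanding* ones. Can an anchored network approximate every function without expanding its input? If not, by how much must it expand?

Throughout, $d\ge2$ and the data follow a probability measure $P$ on $\mathbb R^d$, for instance the uniform measure on a batch. Its support is compact, and the convex hull $K$ of the support has nonempty interior. We write $\mathbb E$ for the mean under $P$. A neuron with input $z=z(x)$, weights $w$ and activation $a$ computes

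$$a\!\left(\frac{w^\top z-\mathbb E\,w^\top z}{\sigma}\right),\tag{1}$$

where $\sigma>0$ is the (possibly regularized) standard deviation of $w^\top z$. An *anchored network of width $n$* has one or more hidden layers, each with at most $n$ such neurons, followed by an affine read-out.

The mean $g=\mathbb Ex$ is interior to $K$, so $K$ contains a ball $B(g,r)$. We call $P$ *regular* if it has a density that is bounded below by a positive constant on such a ball. The uniform measure on a cube is an example.

Minimum widths have been studied in depth for free offsets. In $L^p$ on a cube the answer is $\max(d,m,2)$ for both leaky ReLU (Cai, 2023) and ReLU (Kim et al., 2024), following work of Park et al. (2021). For uniform approximation it lies between $d+1$ and $d+m$ (Hanin and Sellke, 2017; Johnson, 2019; Li et al., 2023), and Chu and Weinkove (2026) show that $d+m$ is necessary in several dimensions. Giannou et al. (2023) study the opposite restriction to ours, in which only BN's scale and shift are tuned. Ni et al. (2026) show that layer normalization, which acts on each input separately, can require extra width. None of these results covers (1), where the data and the weights dictate every hidden offset.

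**Main result: The exact minimum width.** For regular $P$ and $1\le p<\infty$, the smallest width at which networks are dense in $L^p(P;\mathbb R^m)$ is as follows (Theorem 4).

| Activation | Free offsets (known) | Anchored |
|---|---|---|
| leaky ReLU, any fixed slope | $\max(d,m)$ | $\max(d,m)$ |
| ReLU | $\max(d,m)$ | $\max(2d,m)$ |
| absolute value | finite | no width suffices |

Anchored networks are a subclass of ordinary ones. The first row therefore strengthens the theorems of Cai and of Kim et al. for $d\ge2$: the optimal width is reached without a single free hidden offset.

**Bonus result: Uniform approximation for every batch.** For arbitrary $P$, including finite batches, the minimum width of anchored ReLU networks in $C(K;\mathbb R^m)$ is exactly $2d$ whenever $m<d$. For leaky ReLU, width $d+m+1$ always suffices (Theorem 3).

The lower bound $2d$ comes from a counting argument known from injective ReLU layers (Puthawala et al., 2022). Most of the work lies in the upper bounds. There we send a small part of the data, the *ballast*, far away, so that it controls the mean seen by the rest. Nachum et al. (2024) found that a single point can escape in this way in random centered networks. We produce the escape deliberately, steer it, and finally undo it.

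## 2. Background: States and Anchored Neurons

Let $a(t)=\max(\eta t,t)$. This is ReLU for $\eta=0$, leaky ReLU for fixed $0<\eta<1$, and the absolute value for $\eta=-1$. All constructions assume $0\le\eta<1$. Put $\lambda=1/\eta$ for leaky ReLU and $\lambda=2$ for ReLU. We write $t_\pm=\max(\pm t,0)$, $z[i]$ for coordinates, and $e_i$ for unit vectors.

A *state* of width $n$ is an affine image of the input $x$, or of the last hidden layer of an anchored network of width $n$. We regard it as a function on $K$. A map is *attainable* if it is a limit of states in $L^p(P)$.

**Some facts.**

(A) If $z$ is a state and $h_1,\dots,h_n$ are affine functions of $z$ with mean zero, then $(a(h_1),\dots,a(h_n))$ is a state.

(B) The same holds for attainable maps. These are also closed under affine maps and $L^p$ limits.

(C) If $\mathbb Eh=0$, two neurons provide both $h_+$ and $h_-$. One leaky neuron provides $h+\kappa h_+$ for either choice of $\kappa\in\{\lambda-1,\ \eta-1\}$.

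(D) Call $s\mapsto s+(\lambda-1)(s-\mathbb Es)_+$ a *stretch*. Let $\ell\neq0$ be a linear functional. Then $k$ stretches turn $\ell(x)$ into $\psi_k(\ell(x))$, where $\psi_k$ is continuous and strictly increasing. Its mean is $\psi_k(t_k)$, where

$$t_0=\ell(g),\qquad t_{k+1}=t_k+(1-1/\lambda)\,\mathbb E(\ell(x)-t_k)_+ .\tag{2}$$

The thresholds $t_k=t_k(\ell)$ increase strictly to $\max_K\ell$, and each depends continuously on $\ell$.

**Relevance of the facts.** By (A), a zero mean is the only constraint on a pre-activation. By (D), depth can push the anchor to the edge of the data without losing information. By (C), each stretch costs one leaky neuron or two ReLU neurons.

**Arguments for the facts.** An affine function of $z$ with mean zero has the form $w^\top(z-\mathbb Ez)$. Since $a$ is positively homogeneous, the next affine map absorbs $\sigma$. This gives (A). The map $z\mapsto a(W(z-\mathbb Ez))$ is Lipschitz on $L^p(P)$, which gives (B). For (C), use

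$$a(h)+\eta a(-h)=(1-\eta^2)h_+$$

and, when $\eta>0$, the identities $\lambda a(h)=h+(\lambda-1)h_+$ and $-a(-h)=h+(\eta-1)h_+$.

For (D), suppose inductively that $\psi_k$ has slope $\lambda^k$ to the right of $t_k$. The next stretch keeps the value at $t_k$, changes that slope to $\lambda^{k+1}$, and raises the mean by $(\lambda-1)\lambda^k\,\mathbb E(\ell(x)-t_k)_+$. This is (2), and continuity in $\ell$ follows from it. Let $\tau=\max_K\ell$, which is attained on the support of $P$. If $t_k<\tau$, then $0<\mathbb E(\ell(x)-t_k)_+\le\tau-t_k$, so $t_k<t_{k+1}<\tau$. The limit $t$ satisfies $\mathbb E(\ell(x)-t)_+=0$, so $t=\tau$.

## 3. Arbitrary Batches: Obstructions and Uniform Approximation

**Information lost in the first layer.** With free offsets, $d$ ReLU neurons can keep all of $K$ in their all-positive region. In an anchored layer, the mirror image of that region is all-negative, and it meets $K$ too.

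**Theorem 1 [Lower bounds]** *Let $F(x)=\|x-g\|^2$.*

*(i) If the first layer of an anchored network $f$ has fewer than $2d$ ReLU neurons, or fewer than $d$ leaky neurons, then*

$$\sup_K|f-F|\ \ge\ \frac{r^2}{8d^2}.$$

*If $P$ is regular, then also $\mathbb E|f-F|\ge c$ for some $c>0$ that depends only on $P$.*

*(ii) With the absolute value at any width, or with any activation at width less than $m$, anchored networks are not dense in $C(K;\mathbb R^m)$. For regular $P$, they are not dense in $L^p(P;\mathbb R^m)$ either.*

Part (i) holds regardless of the number and width of the later layers.

**Proof** (i) Consider ReLU, discard neurons with zero weights, and put $\rho=r/(2d)$. Bang's theorem (1951) states that slabs covering a ball have total width at least its diameter. The closed ball $B(g,r-\rho)$ has diameter $2(2d-1)\rho$. Hence the open slabs of half-width $\rho$ around the at most $2d-1$ hyperplanes do not cover it, since otherwise slightly thinner slabs would too.

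So some open ball of radius $\rho$ in $B(g,r)$ meets no hyperplane. Neither does its mirror image through $g$. Each neuron is active on exactly one of these two balls, so on one of them at most $d-1$ neurons are active. Choose a unit vector $v$ orthogonal to their weights. Then $f$ is constant along every chord of this ball parallel to $v$. With fewer than $d$ leaky neurons, the same holds for any ball and any $v$ orthogonal to all the weights.

Along such a chord, $F$ is a monic quadratic in arc length. On a diameter it oscillates by at least $\rho^2$, which gives the uniform bound. On a chord of length $L$, its $L^1$ distance to the constants is at least $c_0L^3$ for an absolute $c_0>0$, by rescaling. Integrating over the chords and using the lower bound on the density gives the second claim.

(ii) With the absolute value, the first layer takes the same value at $x$ and $2g-x$. So does the network, which therefore stays at a fixed positive distance from the function $x[1]$ on $B(g,r)$.

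At width less than $m$, all outputs lie in an affine hyperplane (Cai, 2023). Take a target that equals each vertex of a fixed $m$-simplex on a small ball in $B(g,r)$. Every hyperplane misses some vertex by a fixed amount. ■

**Creating ballast.** Let $x_0$ be a point of the support farthest from $g$. The functional $\ell_1(x)=(x_0-g)^\top x$ attains its maximum on $K$ only at $x_0$. We now give a small cap around $x_0$ a feature of its own.

**Lemma 2** *Let $U$ be a neighborhood of $x_0$. There is a state $(z,u):K\to[0,\infty)^d\times[0,\infty)$, of width $2d$ for ReLU and $d+1$ for leaky ReLU, with the following properties, where $\zeta=\sum_iz[i]$:*

*(i) $z=0$ wherever $u>0$;*

*(ii) $\mathbb Eu=\mathbb E\zeta=1$;*

*(iii) if $x\ne x'$ and $z(x)=z(x')$, then $x,x'\in U$.*

**Proof** By (D), choose $k$ so that the cap $\{x\in K:\ell_1(x)\ge t_k(\ell_1)\}$ lies in $U$. Complete $\ell_1$ to a basis $\ell_1,\dots,\ell_d$ and set

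$$C_i=\{x\in K:\ \ell_i(x)\ge t_{k+i}(\ell_i)\},\qquad 2\le i\le d .$$

We have $t_k(\ell_1)<t_{k+i}(\ell_1)<\ell_1(x_0)$. So if the $\ell_i$ are close enough to $\ell_1$, each $C_i$ lies in $U$ and contains a neighborhood of $x_0$ in $K$. Then choose $k'>k+d$ so that $C_1=\{x\in K:\ell_1(x)\ge t_{k'}(\ell_1)\}$ lies in all the other $C_i$.

Start from the $d$ channels $\ell_i(x)$ and stretch every channel in every layer, with two kinds of exception.

- After $k+i$ stretches, channel $i\ge2$ undergoes $s\mapsto s-(s-\mathbb Es)_+$ once. This makes it constant on $C_i$.
- After $k'$ stretches, in the last layer, channel 1 is split into $z[1]=(s-\mathbb Es)_-$ and $u=(s-\mathbb Es)_+$.

Each layer has at most one exceptional channel, so (C) gives the stated widths. For $i\ge2$, let $z[i]$ be the final value of channel $i$ on $C_i$ minus its final value at $x$.

Every $z[i]$ vanishes on $C_i$ and is a positive, strictly decreasing function of $\ell_i(x)$ elsewhere. Since $u$ vanishes outside $C_1$, (i) holds. If $x\ne x'$, then some $\ell_i$ distinguishes them, and $z[i](x)=z[i](x')$ forces $x,x'\in C_i$. This is (iii). Finally $\mathbb Eu=\mathbb Ez[1]>0$, so rescaling gives (ii). ■

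**Replacing offsets by ballast.** For any affine function $h$ of the state, $h-(\mathbb Eh)u$ has mean zero and equals $h$ wherever $u=0$. The feature $u$ thus supplies arbitrary offsets outside the cap. It remains to repair the output inside the cap.

**Theorem 3 [Uniform approximation]** *Anchored networks are dense in $C(K;\mathbb R^m)$ at width $\max(2d,\,d+m+1)$ for ReLU and at width $d+m+1$ for leaky ReLU. In particular, the minimum ReLU width is exactly $2d$ if $m<d$.*

We use the following result of Hanin and Sellke (2017). Every continuous map from a compact subset of $\mathbb R^d$ to $\mathbb R^m$ is a uniform limit of *max-min strings*. These start from an affine map $y=L_1(z)$ and apply finitely many coordinatewise updates $y\leftarrow\max(y,L_j(z))$ or $y\leftarrow\min(y,L_j(z))$ with $L_j$ affine.

**Proof** After a uniformly small change, the target $F$ is constant on a neighborhood $U$ of $x_0$. Take $(z,u)$ from Lemma 2. By (iii), $F=G\circ z$ for a map $G$ on $z(K)$. It is continuous because $K$ is compact.

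In each further layer, use $d+1$ neurons for

$$a\big(z[i]-(\mathbb Ez[i])u\big)=z[i]-\eta(\mathbb Ez[i])u,\qquad a(u-\zeta)=u-\eta\zeta .\tag{3}$$

The pre-activations have mean zero by (ii), and the identities follow from (i). The first $d$ outputs sum to $\zeta-\eta u$. As $\eta^2\ne1$, the outputs determine $u$, and then $z$, linearly. So $(z,u)$ stays available.

The other $m$ neurons hold $y$. The ordinary update

$$y\leftarrow L_j(z)\pm a\big(\pm(y-L_j(z))\big)$$

computes the maximum or minimum for ReLU. For leaky ReLU, its iterates converge to the maximum or minimum uniformly on bounded sets. Choose a sequence of such updates that approximates $G$ on $z(K)$, and successively replace each pre-activation $h$ by $h-(\mathbb Eh)u$. We obtain a state $y=Y(z,u)$, where $Y$ is Lipschitz and $Y(\cdot,0)$ is the chosen approximation of $G$.

Subtract the constant $Y(0,0)$, to be restored in the read-out. Then $|y[j]|\le M(\zeta+u)$ for some $M$. Put $M_j=M+|\mathbb Ey[j]|$ and

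$$h_j=y[j]+M_j\zeta-(M_j+\mathbb Ey[j])\,u .$$

This function has mean zero. It is nonnegative where $u=0$, and by (i) it is nonpositive where $u>0$. Consequently

$$a(h_j)-M_j\zeta+\eta(M_j+\mathbb Ey[j])\,u=\begin{cases}y[j]&\text{if }u=0,\\ \eta\, y[j]&\text{if }u>0.\end{cases}$$

Repeating this layer, with the means recomputed, drives $y$ uniformly to zero on $\{u>0\}$, where $z=0$. It changes nothing elsewhere. The output therefore converges to $Y(z,0)$ uniformly on $K$. The last claim follows from Theorem 1. ■

The proof has two further consequences. First, let $n_0$ be the minimum uniform width with free offsets. Keeping only $(\zeta,u)$ takes the two neurons $a(\pm(\zeta-u))$, and any ordinary network can then replace the string. Hence, for every $m$, the anchored ReLU minimum lies between $\max(2d,n_0)$ and $\max(2d,n_0+2)$.

Second, $d+1$ ReLU neurons with free offsets produce a state as in Lemma 2 in one layer. So restoring the shift in the first layer alone makes width $d+m+1$ sufficient for ReLU.

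## 4. Regular Data: The Exact Minimum Width

**Theorem 4 [Minimum width in $L^p$]** *Let $P$ be regular and $1\le p<\infty$. Anchored networks of width $n$ are dense in $L^p(P;\mathbb R^m)$ if and only if*

$$n\ge\max(d,m)\quad\text{for leaky ReLU},\qquad n\ge\max(2d,m)\quad\text{for ReLU}.$$

*With the absolute value they are never dense.*

Theorem 1 gives all the negative statements, and Theorem 3 handles scalar targets for ReLU. In this section we handle scalar targets for leaky ReLU. Appendix A passes from scalar to vector targets for both activations.

**Steering the mean.** At width $d$ no neuron is free to hold the ballast, so it must share the coordinates of the other data. Let $n\ge2$, and let $z$ be a bounded $\mathbb R^n$-valued map with mean $\bar z$. Take a basis $\ell_1,\dots,\ell_n$ of linear functionals, its dual basis $v_1,\dots,v_n$, and $\kappa_j\in\{\lambda-1,\eta-1\}$. By (C), one leaky layer of width $n$ realizes

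$$z\ \longmapsto\ z+\sum_{j=1}^n\kappa_j\,\big(\ell_j(z-\bar z)\big)_+\,v_j .\tag{4}$$

Write $N(\ell)=\mathbb E(\ell(z-\bar z))_+=\tfrac12\mathbb E|\ell(z-\bar z)|$. The layer moves the mean by the vector $\Delta$ determined by

$$\ell_j(\Delta)=\kappa_jN(\ell_j),\qquad j=1,\dots,n.\tag{5}$$

Fix a set $A$ of positive mass, the *bulk*, and let $Q$ be the closed convex hull of $z(A)$. Call a functional *silent* if it is strictly negative on $Q-\bar z$. Silent functionals form an open set and satisfy $N(\ell)>0$. Their terms in (4) vanish on the bulk. Call $z$ *detached* if a silent functional exists, that is, if $\bar z\notin Q$.

**Lemma 5** *Let $z$ be detached, $c\in\mathbb R^n$ and $\omega\neq0$. For every sufficiently large $t$, at most two leaky layers of width $n$ move the mean exactly to $c+t\omega$ and leave $z$ unchanged on $A$.*

The lemma needs no information about the distribution of $z$ outside $A$.

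**Proof** Suppose first that some silent functional vanishes on $\omega$. By openness, the functionals vanishing on $\omega$ then have a basis $\alpha_1,\dots,\alpha_{n-1}$ of silent ones. Put $\alpha_n=\alpha_1$, $\kappa_n=\eta-1$, and $\kappa_j=\lambda-1$ for $j<n$. Fix a functional $\xi$ with $\xi(\omega)=1$, and set $\Delta=c+t\omega-\bar z$. As $t\to\infty$, uniformly in $|\theta|\le1$,

$$(\alpha_j+\theta\xi)(\Delta)-\kappa_jN(\alpha_j+\theta\xi)=t\theta+O(1).$$

The left side is continuous in $\theta$, so it has a root $\theta_j=O(1/t)$. For large $t$, the functionals $\ell_j=\alpha_j+\theta_j\xi$ are silent and satisfy (5).

In particular $\ell_1(\Delta)>0>\ell_n(\Delta)$, so $\ell_1-\ell_n$ is a nonzero multiple of $\xi$. The span of the $\ell_j$ thus contains $\xi$ and every $\alpha_j$, so they form a basis. The layer (4) does what is required.

In general, choose a silent $\ell$ with $\ell(\omega)\ne0$, and a vector $\omega'\ne0$ with $\ell(\omega')=0$. Then $\omega$ and $\omega'$ are independent, so some $\ell'$ has $\ell'(\omega)=0$ and $\ell'(\omega')=1$. By the first case, we can move the mean so far in direction $\omega'$ that $\ell'$ becomes silent. The first case now applies to $\omega$. ■

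**Shearing the bulk.** A *shear* is an update $z[i]\leftarrow z[i]+\varphi(z[j])$ with $i\ne j$, where $\varphi$ is continuous with finitely many affine pieces. These are additive couplings in the sense of Dinh et al. (2014).

**Lemma 6** *Let $z$ be detached, and let $\Psi$ be a composition of shears and invertible affine maps. Then finitely many leaky layers of width $n$ turn $z$ into a detached map that equals $\Psi(z)$ on $A$.*

**Proof** Let $h$ be an affine function with linear part $\ell_1$, let $\ell_1(v)=1$, and let $\kappa\in\{\lambda-1,\eta-1\}$. We first realize

$$z\longmapsto z+\kappa\,h(z)_+\,v\tag{6}$$

on $A$. Choose $c$ with $h(c)=0$ and $\omega\ne0$ with $\ell_1(\omega)=0$. Since $v$ and $\omega$ are independent, the functionals vanishing on $v$ have a basis $\ell_2,\dots,\ell_n$ with $\ell_j(\omega)=1$.

By Lemma 5, move the mean to $c+t\omega$, with $t$ so large that $\ell_2,\dots,\ell_n$ are silent. Now $h(z)=\ell_1(z-\bar z)$. The layer (4) with $\kappa_1=\kappa$ and all other $\kappa_j=\lambda-1$ agrees with (6) on $A$. It keeps $\ell_2(z)$ unchanged on $A$ and increases $\ell_2(\bar z)$, so the result is detached.

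Next apply (6) with $(\lambda-1,v)$, which multiplies $h_+$ by $\lambda$. Then apply it with $(\eta-1,v')$, where $\ell_1(v')=1$. The composition is

$$z\longmapsto z+(\lambda-1)\,h(z)_+\,(v-v'),$$

and $v-v'$ can be any vector in the kernel of $\ell_1$. Every shear is a composition of such maps and an invertible affine map. Invertible affine maps preserve detachment. ■

**Computing a scalar and removing the ballast.** We now use the scalar coding idea of Park et al. (2021). The ballast may have grown so large that its small mass does not make it negligible, so we also have to clip it.

**Lemma 7** *For regular $P$, every scalar function in $L^p(P)$ is attainable with leaky ReLU at width $d$.*

**Proof** It suffices to treat a continuous $F$ with $|F|\le C$. Let $0<\varepsilon<1$ and $C'=C+1$. Stretch all input coordinates $k$ times and call the result $z$. Let $A=\{x\in K:x[1]\le t_{k-1}\}$, using the thresholds of the first coordinate. By (D), $z$ is detached, and $P(A)\ge1-\varepsilon$ for large $k$.

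In each coordinate choose $J$ disjoint closed intervals, so that the product boxes carry mass at least $1-\varepsilon$ and $F$ oscillates by at most $\varepsilon$ on each box. Let $D$ exceed the range of $z[1]$ on the boxes. For $j=2,\dots,d$, add $\varphi_j(z[j])$ to $z[1]$, where $\varphi_j=iDJ^j$ on the stretched image of the $i$-th interval, $0\le i<J$. On $A$, different boxes now have their values of $z[1]$ in disjoint compact intervals.

Next multiply $z[2]$ by a small positive number and add $\varphi(z[1])$ to it. Here $|\varphi|\le C$, and on the interval of each box, $\varphi$ equals a value of $F$ on that box. By Lemma 6 we obtain a detached state whose coordinate $s=z[2]$ satisfies

$$|s|<C'\ \text{ on }A,\qquad |s-F|\le2\varepsilon\ \text{ outside a set of mass at most }2\varepsilon .$$

By Lemma 5 with $c=C'e_2$ and $\omega=e_1$, we may also arrange $\mathbb Es=C'$.

Keep only $s$. Each remaining layer uses two neurons as in (C) and leaves $s$ unchanged on $A$. First replace $s$ by $s-\theta(s-C')_+$. Since $\mathbb E(s-C')_+=\mathbb E(s-C')_->0$, a large $\theta\ge1$ gives $\mathbb Es<-C'$ and $s\le C'$ everywhere. Call this function $s_0$.

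Now repeat the clipping $s\leftarrow s+(s-\mathbb Es)_-$. While the mean $t$ is below $-C'$, each step raises it by

$$\mathbb E(s_0-t)_+\ \ge\ \mathbb E(s_0+C')_+\ >\ 0 .$$

So the mean reaches or passes $-C'$ after finitely many steps. In the last of these, add only the fraction of $(s-\mathbb Es)_-$ that makes the mean exactly $-C'$. One more clipping gives $|s|\le C'$ everywhere. Hence

$$\mathbb E|s-F|^p\le(2\varepsilon)^p+2\varepsilon(2C+1)^p .$$

Let $\varepsilon\to0$. ■

## 5. Conclusions

We have determined how much width a network needs when BN chooses all of its hidden offsets. Three points stand out.

**The activation decides the cost.** In $L^p$, anchoring is free for leaky ReLU, doubles the required input width for ReLU, and destroys universality for the absolute value. **The ReLU bottleneck is the first layer.** A learned shift there lowers the sufficient uniform width to $d+m+1$. **Data can replace offsets.** An arbitrarily small cap of the data suffices to position the hyperplanes for all the rest.

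These are existence results. The constructions use great depth and large weights, and they say nothing about what training finds. We have not treated $d=1$. For uniform approximation, we leave open the exact ReLU width when $m\ge d$ and the exact leaky width, which for scalar outputs is $d+1$ or $d+2$.

## References

R. Balestriero and R. Baraniuk. Batch normalization explained. arXiv:2209.14778, 2022.

T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

Y. Cai. Achieve the minimum width of neural networks for universal approximation. In *ICLR*, 2023.

B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

L. Dinh, D. Krueger, and Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.

A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. arXiv:2302.07937, 2023.

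B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. arXiv:1502.03167, 2015.

J. Johnson. Deep, skinny neural networks are not universal approximators. In *ICLR*, 2019.

N. Kim, C. Min, and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. In *ICLR*, 2024.

L. Li, Y. Duan, G. Ji, and Y. Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. In *ICML*, 2023.

I. Nachum, M. Bondaschi, M. Gastpar, and A. Khina. Batch normalization decomposed. arXiv:2412.02843, 2024.

Y. Ni, Y. Guo, J. Luo, W. Wu, and L. Huang. Activation-adjacent layer normalization: Effects on approximation power. arXiv:2610.21527, 2026.

S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. In *ICLR*, 2021.

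M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, and M. de Hoop. Globally injective ReLU networks. *J. Mach. Learn. Res.*, 23, 2022.

X. Qi, Y. Wei, F. Yu, F. Shen, V. Murino, and C. Beyan. Training-time batch normalization reshapes local partition geometry in piecewise-affine networks. arXiv:2605.04946, 2026.

R. Riedi, R. Balestriero, and R. Baraniuk. The provable unsupervised learning rule known as batch normalization. Manuscript, n.d.

## Appendix A. From One Output to Many

We complete the proof of Theorem 4. Let $n=\max(d,m)$ for leaky ReLU and $n=\max(2d,m)$ for ReLU. Padding the target with zeros, we may assume $m=n$. By Lemma 7 and Theorem 3, every scalar function in $L^p(P)$ is attainable. By (B), we may apply further layers to such functions directly.

**Reduction to finitely many points.** Partition $K$ into sets $A_0,\dots,A_J$ of positive mass, and put $\varepsilon=P(A_0)$. Let $C\ge1$ and let $q_1,\dots,q_J\in\mathbb R^n$ satisfy

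$$\|q_i\|\le C,\qquad q_1[1]<\dots<q_J[1].$$

It suffices to attain a map equal to $q_i$ on $A_i$ for $i\ge1$, and equal on $A_0$ to some point whose norm is bounded in terms of $C$ and $n$. Indeed, simple functions with distinct first coordinates are dense, and $\varepsilon$ can be made arbitrarily small because $P$ has no atoms.

All maps below are constant on each $A_i$. Their values $p_1,\dots,p_J$ on $A_1,\dots,A_J$ form the bulk, and their value $b$ on $A_0$ is the ballast. If $\bar p$ is the conditional mean of the bulk, then

$$\bar z=\bar p+\varepsilon(b-\bar p).\tag{7}$$

### A.1. Leaky ReLU: running the last layers backwards

Give the target the value $(C+1,\dots,C+1)$ on $A_0$. Let $s$ be one of its coordinates. By the intermediate value theorem, there is a $t\in(\mathbb Es,\max s)$ with

$$t=\mathbb Es+(\lambda-1)\,\mathbb E(s-t)_+ .$$

Then $\hat s=s+(\lambda-1)(s-t)_+$ has mean $t$, and

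$$s=\hat s+(\eta-1)(\hat s-\mathbb E\hat s)_+ .$$

So one anchored neuron maps $\hat s$ to $s$. We iterate this backward step in all $n$ coordinates. It preserves the strict order of the values in each coordinate.

In a given coordinate, let $\beta$ be the largest bulk value and $\gamma>0$ its gap to the ballast. If $t\le\beta$, then $\mathbb E(s-t)_+\ge\varepsilon\gamma$, and the new quantities satisfy

$$0\ \le\ \frac{\hat\beta-\mathbb E\hat s}{\hat\gamma}=\frac{\beta-t}{\gamma}\ \le\ \frac{\beta-\mathbb Es}{\gamma}-(\lambda-1)\varepsilon .$$

This cannot continue indefinitely, so eventually $t>\beta$. From then on the mean stays above $\beta$ and the bulk values no longer change.

Once this has happened in every coordinate, the bulk is frozen at points $p_1,\dots,p_J$ with distinct first coordinates. A forward step now sends $b$ to $\bar z+\eta(b-\bar z)$. By (7), each backward step therefore divides $b-\bar p$ by $\varepsilon+\eta(1-\varepsilon)<1$. Thus there is a vector $\omega\ne0$ such that, for arbitrarily large $T$, the map with bulk $p_1,\dots,p_J$ and mean $\bar p+T\omega$ is carried exactly to the target by finitely many layers.

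It remains to attain one of these maps. Take the attainable scalar $s$ that equals $p_i[1]$ on $A_i$ for $i\ge1$ and is a very large constant on $A_0$. Then $se_1$ is detached. By Lemma 6, shears $z[j]\leftarrow z[j]+\varphi_j(z[1])$ bring the bulk to $p_1,\dots,p_J$. By Lemma 5, the mean can then be moved to $\bar p+T\omega$ for every sufficiently large $T$. By (7), this also puts the ballast in the required position. ■

### A.2. ReLU: spending a distant ballast

Here $n\ge4$. We move the bulk points one at a time by oblique projections, a device used with free offsets by Kim et al. (2024).

**The moves.** Let $h$ be an affine function that does not depend on $z[n]$. Suppose $h<0$ at one bulk point $p$ and $h\ge0$ at the others. For any $p'$ with $h(p')=0$, the map

$$z\longmapsto z+h(z)_-\,v,\qquad v=(p'-p)/|h(p)|,\tag{8}$$

sends $p$ to $p'$ and fixes the other bulk points. The linear part of $h$ takes the value $1$ at $v$.

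Start with $p_i=c_ie_1$, where $c_i=C+i$. For $i=J,J-1,\dots,1$, move the $i$-th point three times:

| $h(z)$ | new position |
|---|---|
| $c_i-\tfrac12-z[1]$ | $(c_i-\tfrac12)e_1+(C+1)e_2$ |
| $C-z[2]$ | $(q_i[1]-1)e_1+Ce_2$ |
| $z[1]-q_i[1]$ | $q_i$ |

At that stage the other points are $c_je_1$ for $j<i$ and $q_j$ for $j>i$, so the sign conditions hold. After $3J$ moves the bulk is in place.

**Anchoring the moves.** Take the attainable scalar $s$ that equals $c_i$ on $A_i$ for $i\ge1$ and is a very large constant on $A_0$. Then $(s-\mathbb Es)_+$ is a positive multiple of the indicator of $A_0$. By (C), the starting bulk with ballast $Re_n$ is attainable for every $R$. Below, $O(\cdot)$ refers to $R\to\infty$.

Suppose the bulk is bounded and $b=Re_n+O(1)$, so that $\bar z=\varepsilon Re_n+O(1)$. To imitate (8), use the pre-activations

$$h_1(z)=h(z)-\frac{h(\bar z)}{\bar z[n]}\,z[n],\qquad h_j(z)=\ell_j(z-\bar z)\quad(2\le j\le n).$$

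Here $\ell_2,\dots,\ell_n$ is a basis of the functionals vanishing on $v$, chosen with $\ell_j(e_n)=-1$. It exists because $v$ and $e_n$ are independent. All $h_j$ vanish at $\bar z$.

Since $h$ ignores $z[n]$, both $h(\bar z)$ and $h(b)$ are $O(1)$. Hence $h_1=h+O(1/R)$ on bounded sets, and $h_1(b)=O(1)$. For large $R$, the affine map $\Lambda=(h_1,\dots,h_n)$ is invertible, and $h_2,\dots,h_n$ are positive on the bulk and negative at $b$.

Let $\tilde v=v+O(1/R)$ be the multiple of $v$ at which the linear part of $h_1$ equals $1$. The anchored layer $\Lambda^{-1}\circ a\circ\Lambda$ acts by

$$p_i\longmapsto p_i+h_1(p_i)_-\,\tilde v,\qquad b\longmapsto\bar z+h_1(b)_+\,\tilde v=\varepsilon Re_n+O(1).$$

It thus performs (8) up to $O(1/R)$ and replaces $R$ by $\varepsilon R$. As the maps (8) are Lipschitz, $3J$ such layers give

$$p_i=q_i+O(1/R),\qquad b=\varepsilon^{3J}Re_n+O(1).$$

**Retracting the ballast.** Suppose $\bar z[n]$ exceeds every $p_i[n]$. Perturbing $\bar z[n]-z[n]$ gives $n$ independent affine functions that vanish at $\bar z$ and are positive on the bulk. Having mean zero, they are negative at $b$. The corresponding layer fixes the bulk and sends $b$ to $\bar z$. By (7), it multiplies $b-\bar p$ by $\varepsilon$.

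Choose $R=3C\varepsilon^{-3J-k}$ with $k$ large. After the moves, $b-\bar p=\varepsilon^{-k}(3Ce_n+o(1))$ as $k\to\infty$. For $1\le j\le k$, the mean before the $j$-th retraction is

$$\bar p+\varepsilon^{j-k}\big(3Ce_n+o(1)\big).$$

Its last coordinate is at least $2C-o(1)$, while those of the bulk are at most $C+o(1)$. So all $k$ retractions are possible.

As $k\to\infty$, the bulk converges to $q_1,\dots,q_J$ and the ballast converges to a point of norm at most $4C$. By (B), the limit is attainable. This completes the proof of Theorem 4. ■
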